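\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_t}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp Speedup Bounds for ProxSkip in\\ Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized ProxSkip is known to achieve linear speedup in the number of nodes when its stepsize is at most a small multiple of $p\rho/L$. Here $p$ is the communication probability, $\rho$ the spectral gap, and $L$ the smoothness constant. Such stepsizes forfeit the communication acceleration for which the method was designed. We show that the speedup of ProxSkip is an effective number of nodes given by the resolvent of the network Laplacian. For convex and strongly convex problems, this holds at every stepsize up to $1/(2L)$. The resulting bounds improve the known ones in the non-convex, convex, and strongly convex settings, with no added assumptions. On a ring, the non-convex transient time falls from $n^7/p^2$ to $n^5/p^2$. With condition number $\kappa$, $\tilde{\cO}(\sqrt{\kappa/\rho})$ communication rounds suffice on every network and at every noise level. We also prove matching lower bounds for the noise term and the linear rate on every network, and for the non-convex stepsize range on rings, tori, and hypercubes. Together, these results determine how ProxSkip trades communication for speedup.
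\end{abstract}

\section{Introduction}
We study $n\ge2$ nodes that communicate over a network in order to solve
\begin{equation}\label{eq:problem}
f^\star=\min_{\M{x}\in\mathbb R^d}\Big[f(\M{x}):=\frac1n\sum_{i=1}^nf_i(\M{x})\Big],\qquad f_i(\M{x})=\E_{\xi_i\sim\mathcal D_i}[F_i(\M{x},\xi_i)].
\end{equation}
Node $i$ can sample stochastic gradients of its own $L$-smooth function $f_i$, and the distributions $\mathcal D_i$ may differ arbitrarily. A method has \emph{linear speedup} if the leading term of its iteration complexity is $n$ times smaller than that of a single node.

ProxSkip \cite{ProxSkip,RandProx} takes corrected local gradient steps with stepsize $\alpha$ and communicates only with probability $p$. With exact gradients and condition number $\kappa$, it needs $\tilde\cO(\sqrt{\kappa/\rho})$ communication rounds, provided that the spectral gap $\rho$ is at least of order $1/\kappa$. Deterministic extensions appear in \cite{MGSkip,FlexATC}. For stochastic gradients and exact averaging, Hu and Huang \cite{HuHuang} obtained $\tilde\cO(\sqrt\kappa)$ rounds, but no speedup. Guo, Alghunaim, Yuan, Condat, and Cao \cite{Guo} proved linear speedup for decentralized ProxSkip on non-convex (N-C), convex (C), and strongly convex (SC) problems, with the same orders as local exact diffusion \cite{LED}. Their theorem needs $\alpha=\cO(p\rho/L)$, so its communication bound is never below $\kappa/\rho$. For the related SCAFFOLD method, Mangold et al.\ \cite{Mangold} asked whether acceleration and linear speedup can hold together.

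The noise term in \cite{Guo} sees the network only through $\rho$. The same is true of the analyses \cite{YAH,EDAS,AY} of exact diffusion, which is the case $p=1$. Finer descriptions exist for other methods. Vogels, Hendrikx, and Jaggi \cite{Vogels} introduced an effective number of neighbors for decentralized SGD. Takezawa, Koloskova, and Stich \cite{TKS} replaced $1/\rho$ in the noise term of decentralized SGD by an average over the spectrum, while the heterogeneity term still depends on $\rho$. Alghunaim, Cai, and Sayed \cite{ACS} obtained spectral averages and lower bounds for strongly convex gradient tracking. These works have no local steps, and the guarantees of \cite{TKS,ACS} for heterogeneous data use stepsizes that shrink with the gap. This leaves two questions.

\emph{(1) How much speedup does ProxSkip keep at the stepsizes that accelerate communication?}

\emph{(2) Which property of the network determines its noise term?}

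We answer both with a single quantity $n_\tau\in[1,n]$, defined in \eqref{eq:ntau}, which depends only on the network and on $\tau=\alpha L/p$. The algorithm and the assumptions are those of \cite{Guo}. Our contributions are the following.
\begin{itemize}
\item We prove that the gradient variance $\sigma^2$ enters the N-C, C, and SC bounds only through $\sigma^2/n_\tau$ (Theorem~\ref{thm:upper}). In the C and SC settings, the stepsize condition is just $\alpha\le1/(2L)$. The theorem implies the main theorem of \cite{Guo} up to absolute constants, and it improves all three complexity bounds (Table~\ref{tab:compare}).
\item We prove that $n_\tau$ cannot be replaced by a quantity of larger order on any network, and that our linear rate is sharp. On non-convex problems over rings, tori, and hypercubes, we show that ProxSkip can diverge unless $\alpha=\cO(p\rho/L)$ (Theorem~\ref{thm:lower}).
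\item We determine the trade-off between communication and speedup in the SC setting. For $\tau$ up to order $\sqrt{\kappa\rho}$, ProxSkip uses $\tilde\Theta(\kappa/\tau)$ rounds and has speedup $\Theta(n_\tau)$ (Corollary~\ref{cor:tight}). Acceleration and linear speedup hold together on some clustered networks, and they are incompatible on the complete graph.
\end{itemize}
The lower bounds concern ProxSkip with constant parameters. They do not apply to methods with momentum or accelerated gossip, such as \cite{Kovalev,Kluger}, which can have better oracle complexity.

\begin{table}[t]
\centering
\renewcommand\arraystretch{2}
\caption{Orders of the admissible stepsize and of the expected number of communication rounds. The quantity $\nu$ is defined in \eqref{eq:ntau} and lies between orders $1/(n\rho)$ and $1/\rho$. The round counts omit logarithms, initial errors, $\chi$, and the scale ($L$ for N-C and C, $\mu$ for SC).}
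\label{tab:compare}
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{Guo et al.\ \cite{Guo}}&\multicolumn{2}{c}{this paper}\\
&stepsize&rounds&stepsize&rounds\\
\hline
N-C&$\frac{p\rho}L$&$\frac{p\sigma^2}{n\epsilon^2}+\sqrt{\frac p\rho}\frac{\sigma}{\epsilon^{3/2}}+\frac1{\rho\epsilon}$&$\frac{p\rho}L$&$\frac{p\sigma^2}{n\epsilon^2}+\sqrt{p\nu}\frac{\sigma}{\epsilon^{3/2}}+\frac1{\rho\epsilon}$\\
C&$\frac{p\rho}L$&$\frac{p\sigma^2}{n\epsilon^2}+\sqrt{\frac p\rho}\frac{\sigma}{\epsilon^{3/2}}+\frac1{\rho\epsilon}$&$\frac1L$&$\frac{p\sigma^2}{n\epsilon^2}+\sqrt{p\nu}\frac{\sigma}{\epsilon^{3/2}}+\frac1{\sqrt\rho\,\epsilon}$\\
SC&$\frac{p\rho}L$&$\frac{p\sigma^2}{n\epsilon}+\sqrt{\frac{p\kappa}\rho}\frac{\sigma}{\sqrt\epsilon}+\frac\kappa\rho$&$\frac1L$&$\frac{p\sigma^2}{n\epsilon}+\sqrt{p\kappa\nu}\frac{\sigma}{\sqrt\epsilon}+p\kappa+\sqrt{\frac\kappa\rho}$\\
\hline
\end{tabular}
\end{table}

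\section{Setup}
The matrices $\M{X}^t,\M{G}^t,\nabla F(\M{X}^t)\in\mathbb R^{n\times d}$ have as their $i$th rows the iterate $\M{x}_i^t$, the stochastic gradient $\M{g}_i^t=\nabla F_i(\M{x}_i^t,\xi_i^t)$, and the gradient $\nabla f_i(\M{x}_i^t)$. The network average and its time average are
\[
\xb^t=\frac1n\sum_{i=1}^n\M{x}_i^t,\qquad \hat{\M{x}}^T=\frac1T\sum_{t=0}^{T-1}\xb^t.
\]

\subsection{Network Graph}
\begin{ass}\label{as:W}
The mixing matrix $\M{W}\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.
\end{ass}
Let $\rho=1-\lambda_2$. Throughout, fix $\chi\ge2$ and define the scaled Laplacian
\[
\M{A}=\frac{\M{I}-\M{W}}{2\chi},\qquad r_j=\frac{1-\lambda_j}{2\chi},\qquad m=r_2=\frac{\rho}{2\chi}.
\]
Its eigenvalues satisfy $0=r_1<m\le r_j\le\frac12$ for $j\ge2$. For $\tau>0$, define the \emph{effective number of nodes} $n_\tau$ and the constant $\nu$ by
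\begin{equation}\label{eq:ntau}
\frac1{n_\tau}=\max_i\big[\tau(\tau\M{I}+\M{A})^{-1}\big]_{ii},\qquad \nu=\max_i\,[\M{A}^\dagger]_{ii},
\end{equation}
where $\M{A}^\dagger$ is the pseudoinverse. The first quantity is analogous to the effective number of neighbors of \cite{Vogels}. The spectral decomposition of $\M{A}$ gives
\begin{equation}\label{eq:ntau-bounds}
\frac1n\le\frac1{n_\tau}\le\min\Big\{1,\ \frac1n+\tau\nu\Big\},\qquad \frac1{nm}\le\nu\le\frac1m.
\end{equation}
We call $\M{W}$ \emph{transitive} if any node can be mapped to any other by a permutation that preserves $\M{W}$. In that case the diagonals in \eqref{eq:ntau} are constant, so
\begin{equation}\label{eq:transitive}
\frac1{n_\tau}=\frac1n\sum_{j=1}^n\frac{\tau}{\tau+r_j},\qquad \nu=\frac1n\sum_{j=2}^n\frac1{r_j}.
\end{equation}

\subsection{Algorithm Description}
ProxSkip \cite{ProxSkip,Guo} starts from $\M{x}_i^0=\M{x}^0$ and $\M{Y}^0=0$ and iterates
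\begin{equation}\label{eq:alg}
\M{Z}^t=\M{X}^t-\alpha\M{G}^t-\M{Y}^t,\qquad
\M{X}^{t+1}=(\M{I}-\theta_t\M{A})\M{Z}^t,\qquad
\M{Y}^{t+1}=\M{Y}^t+p\theta_t\M{A}\M{Z}^t.
\end{equation}
The coins $\theta_t$ are i.i.d.\ Bernoulli with mean $p\in(0,1]$, shared by all nodes, and independent of the samples. Nodes communicate only when $\theta_t=1$, so $T$ iterations use $pT$ rounds in expectation. From now on,
\[
\tau=\alpha L/p.
\]
Thus $\tau/L$ is the expected sum of the stepsizes between two communications.

\subsection{Assumptions}
\begin{ass}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f$ has a minimizer $\xs$.
\end{ass}
\begin{ass}\label{as:convex}
For some $\mu\ge0$, every $f_i-\frac\mu2\|\cdot\|^2$ is convex. If $\mu>0$, we write $\kappa=L/\mu$.
\end{ass}
Let $\mathcal F^t$ be generated by the samples and coins before iteration $t$, and let $\Et=\E[\,\cdot\mid\mathcal F^t]$.
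\begin{ass}\label{as:noise}
Given $\mathcal F^t$, the errors $\M{s}_i^t=\M{g}_i^t-\nabla f_i(\M{x}_i^t)$ are independent across nodes, have mean zero, and satisfy $\frac1n\sum_i\Et\|\M{s}_i^t\|^2\le\sigma^2$.
\end{ass}
The initial errors are
\[
F_0=f(\M{x}^0)-f^\star,\quad R_0=\|\M{x}^0-\xs\|,\quad
\varsigma_0^2=\frac1n\sum_i\|\nabla f_i(\M{x}^0)-\nabla f(\M{x}^0)\|^2,\quad
\varsigma_\star^2=\frac1n\sum_i\|\nabla f_i(\xs)\|^2.
\]

\section{Main Convergence Results}

\subsection{Preliminary}
For comparison, we restate the main theorem of \cite{Guo} in our notation. Our proofs do not use it.
\begin{lem}[{\cite[Theorem 1]{Guo}}]\label{lem:old}
Let Assumptions \ref{as:W}, \ref{as:smooth}, and \ref{as:noise} hold, with $\chi\ge4$ and $\tau\le m/160$. Put $\omega=\frac1n+\frac\tau m$ and $B=R_0^2+\frac{\alpha^3L\varsigma_0^2}{p^3m^2}$. Then
\[
\frac1T\sum_{t<T}\E\|\nabla f(\xb^t)\|^2=\cO\Big(\frac{F_0}{\alpha T}+\frac{\alpha^2L^2\varsigma_0^2}{p^3m^2T}+\alpha L\sigma^2\omega\Big).
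\]
Under Assumption \ref{as:convex}, $\frac1T\sum_{t<T}\E[f(\xb^t)-f^\star]=\cO\big(\frac{B}{\alpha T}+\alpha\sigma^2\omega\big)$. If $\mu>0$, then $\E\|\xb^T-\xs\|^2=\cO\big((1-\frac{\alpha\mu}2)^TB+\frac{\alpha\sigma^2\omega}\mu\big)$.
\end{lem}
For larger stepsizes, the known SC bound \cite[Lemma 1]{Guo} contracts at rate $\min\{\alpha\mu,p^2m\}$, and its noise term does not decrease with $n$.

\subsection{Main Theorem---Convergence Rate and Speedup of ProxSkip}
\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:W}, \ref{as:smooth}, and \ref{as:noise} hold, with $\chi\ge2$, $p\in(0,1]$, and $T\ge1$.

\noindent\textbf{Non-convex:} If $0<\alpha\le\frac{pm}{30L}$, then
\begin{equation}\label{eq:nc}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb^t)\|^2\le
\frac{2F_0}{\alpha T}+\frac{25\alpha^2L^2\varsigma_0^2}{p^3m^2T}+\frac{52\alpha L\sigma^2}{n_\tau}.
\end{equation}

\noindent\textbf{Convex:} Let Assumption \ref{as:convex} also hold, and let $0<\alpha\le\frac1{2L}$. Define
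\[
B_0=R_0^2+\frac{20\alpha^2\varsigma_\star^2}{p^2m}\min\Big\{1,\frac\tau m\Big\},\qquad
\mathcal E_T=\frac{B_0}{\alpha T}+\frac{40\alpha\sigma^2}{n_\tau}.
\]
Then
\begin{equation}\label{eq:cvx}
\E f(\hat{\M{x}}^T)-f^\star\le\Big(1+\frac{12\tau}{pmT}\Big)\mathcal E_T,\qquad
\frac1T\sum_{t=0}^{T-1}\E[f(\xb^t)-f^\star]\le\Big(1+\frac{2\tau}m\Big)\mathcal E_T.
\end{equation}

\noindent\textbf{Strongly convex:} If in addition $\mu>0$, put $\gamma=\frac1{12}\min\big\{\alpha\mu,\frac{p^2m}{\alpha L}\big\}$. Then
\begin{equation}\label{eq:sc}
\E\|\xb^T-\xs\|^2\le\frac87(1-\gamma)^TB_0+\frac{46\alpha^2\sigma^2}{\gamma\,n_\tau},\qquad
\frac1T\sum_{t=0}^{T-1}\E\|\xb^t-\xs\|^2\le\frac{\mathcal E_T}\mu.
\end{equation}
In particular, $\gamma=\alpha\mu/12$ whenever $\tau\le\sqrt{\kappa m}$.
\end{thm}

In the range of Lemma~\ref{lem:old}, we have $1/n_\tau\le\omega$ by \eqref{eq:ntau-bounds}, and $B_0=\cO(B)$ because $\varsigma_\star\le\varsigma_0+LR_0$. Theorem~\ref{thm:upper} therefore contains Lemma~\ref{lem:old} up to absolute constants, one of which is the constant in the linear rate. The maximum in \eqref{eq:ntau} appears because Assumption~\ref{as:noise} lets one node carry all the noise. If every node has variance at most $\sigma^2$, the same proof works with the average of the diagonal.

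\begin{cor}\label{cor:complexity}
In the setting of Theorem~\ref{thm:upper}, fix $p\in(0,1]$ and $\epsilon>0$. With a suitable constant stepsize, the following numbers of iterations (rounded up) suffice. The hidden constants are absolute.

\noindent\textbf{Non-convex:} For $\frac1T\sum_{t<T}\E\|\nabla f(\xb^t)\|^2\le\epsilon$,
\begin{equation}\label{eq:nc-T}
T=\cO\Big(\frac{LF_0\sigma^2}{n\epsilon^2}+\sqrt{\frac\nu p}\,\frac{LF_0\sigma}{\epsilon^{3/2}}+\frac{LF_0/m+\varsigma_0^2}{p\epsilon}\Big).
\end{equation}
\noindent\textbf{Convex:} For $\E f(\hat{\M{x}}^T)-f^\star\le\epsilon$,
\[
T=\cO\Big(\frac{\sigma^2R_0^2}{n\epsilon^2}+\sqrt{\frac{\nu L}p}\,\frac{\sigma R_0^2}{\epsilon^{3/2}}+\frac{LR_0^2}\epsilon+\frac{R_0(\varsigma_\star+\sqrt{L\epsilon})}{p\sqrt m\,\epsilon}\Big).
\]
\noindent\textbf{Strongly convex:} For $\E\|\xb^T-\xs\|^2\le\epsilon$,
\[
T=\cO\Big(\Big[\frac{\sigma^2}{\mu^2n\epsilon}+\sqrt{\frac{\kappa\nu}p}\,\frac{\sigma}{\mu\sqrt\epsilon}+\kappa+\frac1p\sqrt{\frac\kappa m}\Big]\log\Big(2+\frac{R_0^2+\varsigma_\star^2/(L\mu)}\epsilon\Big)\Big).
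\]
\end{cor}

\noindent\textbf{Acceleration at every noise level.} Take $\chi=2$ and $p$ small enough. The SC bound then gives $pT=\tilde\cO(\sqrt{\kappa/\rho})$ for every $\sigma$, with no relation required between $\kappa$ and $\rho$. This is the order of the worst-case communication lower bound of \cite{Scaman}. In the convex case, the network factor improves from $1/\rho$ to $1/\sqrt\rho$.

\noindent\textbf{Shorter transient time.} With the problem constants fixed, the first term of each bound dominates once $\epsilon=\cO(p/(n^2\nu))$. Linear speedup thus begins after $\cO(n^3\nu^2/p^2)$ iterations in the N-C and C settings, and after $\tilde\cO(n\nu/p)$ iterations in the SC setting. Lemma~\ref{lem:old} gives these expressions with $1/m$ in place of $\nu$. Heterogeneity enters our bounds only through $\varsigma_0$ or $\varsigma_\star$.

\subsection{Lower Bounds}
\begin{thm}\label{thm:lower}
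Let $\M{W}$ satisfy Assumption \ref{as:W}, with $\chi\ge2$ and $p\in(0,1]$.

\noindent\textbf{(i) Noise term:} Let $0<\alpha\le\frac1{2L}$ and $\mu,\sigma>0$. Suppose that $\kappa\ge4n$, or that $\M{W}$ is transitive and $\kappa\ge4$. There is a problem with $d=2$ and $R_0=\varsigma_\star=0$ that satisfies Assumptions \ref{as:smooth}--\ref{as:noise} and for which
\begin{equation}\label{eq:lower-noise}
\liminf_{T\to\infty}\|\E\hat{\M{x}}^T-\xs\|^2\ge c_0\,\frac{\alpha\sigma^2}{\mu\,n_\tau},\qquad c_0=2000^{-2}.
\end{equation}

\noindent\textbf{(ii) Linear rate:} Let $0<\alpha\le\frac1{2L}$ and $\kappa\ge4$. There is a noiseless problem that satisfies Assumptions \ref{as:smooth} and \ref{as:convex} and for which $\limsup_t\|\E\xb^t-\xs\|^{1/t}\ge1-48\gamma$.

\noindent\textbf{(iii) Non-convex stepsize:} Let $\M{W}$ be transitive, let $\lambda_2$ have multiplicity at least two, and let $\alpha\ge24pm/L$. There is a noiseless quadratic problem that satisfies Assumption \ref{as:smooth} and for which $\limsup_t(\E\|\nabla f(\xb^t)\|^2)^{1/t}>1$.
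\end{thm}

By Jensen's inequality and strong convexity, \eqref{eq:lower-noise} bounds each of our error criteria from below. It matches the limits as $T\to\infty$ of the first bound in \eqref{eq:cvx} and of the second bound in \eqref{eq:sc}. It also matches the first bound in \eqref{eq:sc} when $\tau\le\sqrt{\kappa m}$. On transitive networks, the choice $\mu=L/4$ matches the noise term in \eqref{eq:nc}. Since \eqref{eq:lower-noise} is a bias, averaging over time does not remove it. Part (iii) covers rings, tori with equal sides, hypercubes, and complete graphs, with uniform weights and $n\ge3$.

Call $(\alpha,p,T)$, with $\alpha\le1/(2L)$, \emph{$\epsilon$-accurate} on a class of problems if the relevant criterion of Corollary~\ref{cor:complexity} is at most $\epsilon$ at every horizon $T'\ge T$, for every problem in the class.

\begin{cor}\label{cor:tight}
Fix $L$ and $\sigma$. The constants in $\Theta(\cdot)$ below are absolute.

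\noindent\textbf{Non-convex:} Let $\M{W}$ be as in Theorem~\ref{thm:lower}(iii). Consider the problems with $F_0\le\bar F$ and $\varsigma_0^2\le L\bar F$, and let $0<\epsilon\le L\bar F/2$. For each $p$, the least $T$ in an $\epsilon$-accurate triple is
\[
\Theta\Big(L\bar F\Big[\frac{\sigma^2}{n\epsilon^2}+\sqrt{\frac\nu p}\,\frac\sigma{\epsilon^{3/2}}+\frac1{pm\epsilon}\Big]\Big).
\]

\noindent\textbf{Strongly convex:} Let $\M{W}$ and $\kappa$ be as in Theorem~\ref{thm:lower}(i). Consider the problems with $R_0\le R$ and $\varsigma_\star^2\le L\mu R^2$, and let $0<\epsilon\le R^2/4$. Fix $\tau\le\sqrt{\kappa m}$. Among $\epsilon$-accurate triples with $\alpha L/p=\tau$, the least numbers of rounds and iterations are
\begin{equation}\label{eq:tradeoff}
pT=\Theta\Big(\frac\kappa\tau\log\frac{R^2}\epsilon\Big),\qquad
T=\Theta\Big(\Big[\kappa+\frac\kappa\tau+\frac{\sigma^2}{\mu^2n_\tau\epsilon}\Big]\log\frac{R^2}\epsilon\Big).
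\end{equation}
One triple attains both orders. The two lower bounds also hold for $\tau>\sqrt{\kappa m}$.
\end{cor}

\section{Examples}
We evaluate the bounds analytically, with $\chi=2$.

\subsection{Rings and Tori}
Consider a torus of fixed dimension $D$ and side $s$, with uniform weights. The eigenvalues of $\M{A}$ have order $\|\M{j}\|^2/s^2$, where $\M{j}$ runs over the integer points of $(-s/2,s/2]^D$. Substitution in \eqref{eq:transitive} gives Table~\ref{tab:graphs}. On a ring, a speedup of order $S\le n$ is reached with $\tilde\cO(\kappa S^2+\sqrt\kappa\,n)$ rounds. Full linear speedup thus costs $\tilde\Theta(\kappa n^2)$ rounds, where Lemma~\ref{lem:old} gives $\tilde\cO(\kappa n^3)$. At the accelerated count $\tilde\cO(\sqrt\kappa\,n)$, the speedup still has order $\sqrt n/\kappa^{1/4}$ if $\kappa\le n^2$.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.5}
\caption{Orders of the network quantities ($\tau\le1$) and of the transient times at fixed $p$. Arrows lead from \cite{Guo} to this paper.}
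\label{tab:graphs}
\begin{tabular}{lccccc}
\hline
network&$1/m$&$\nu$&$1/n_\tau$&N-C and C&SC\\
\hline
ring&$n^2$&$n$&$1/n+\sqrt\tau$&$n^7\to n^5$&$n^3\to n^2$\\
2-D torus&$n$&$\log n$&$1/n+\tau\log(2/\tau)$&$n^5\to n^3\log^2n$&$n^2\to n\log n$\\
3-D torus&$n^{2/3}$&$1$&$1/n+\tau$&$n^{13/3}\to n^3$&$n^{5/3}\to n$\\
\hline
\end{tabular}
\end{table}

\subsection{Complete and Clustered Networks}
Let $\M{J}_n=\frac1n\M{1}\M{1}\tr$. For $\M{W}=\M{J}_n$, we have $1/n_\tau\ge\tau/(\tau+1/4)$. By \eqref{eq:tradeoff}, a speedup $n_\tau\ge S\ge2$ requires $\Omega(\kappa S)$ rounds. Acceleration and linear speedup are therefore incompatible on this network. This answers the ProxSkip analogue of the question in \cite{Mangold} under Assumptions \ref{as:smooth}--\ref{as:noise}. It does not settle their setting, which assumes bounded third derivatives.

Now let $\M{W}=(1-\rho)\,\mathrm{blkdiag}(\M{J}_{n/2},\M{J}_{n/2})+\rho\M{J}_n$, which describes two weakly linked clusters. Here $1/n_\tau\le2/n+4\tau$. If $\rho\le1/(\kappa n^2)$, the choice $\tau=\sqrt{\kappa m}$ gives $n_\tau\ge n/4$. ProxSkip then has linear speedup with $\tilde\cO(\sqrt{\kappa/\rho})$ rounds, where Lemma~\ref{lem:old} gives $\tilde\cO(\kappa n/\rho)$.

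\section{Conclusion}
The ratio $\tau=\alpha L/p$ governs both the communication cost of ProxSkip and its speedup, and the worst-case speedup is $n_\tau$. On convex problems the stepsize need not depend on the network, whereas on non-convex problems it must. We have not shown that the initialization terms of the convex bound are sharp. Our non-convex lower bounds are restricted to transitive networks.

\appendices

\section{Preliminaries}
\subsection{Basic Facts}
For matrices, $\|\cdot\|$ is the Frobenius norm, and $\|\M{X}\|_{\M{B}}^2=\langle\M{X},\M{B}\M{X}\rangle$. Let $\M{\Pi}=\M{I}-\frac1n\M{1}\M{1}\tr$. Let $\M{p}_1=\M{1}/\sqrt n,\M{p}_2,\dots,\M{p}_n$ be orthonormal eigenvectors of $\M{A}$ for $r_1,\dots,r_n$. The $j$th \emph{mode} of $\M{X}$ is $\M{X}_{(j)}=\M{X}\tr\M{p}_j$. All second moments below are finite, by induction on $t$.

Let $\M{S}^t=\M{G}^t-\nabla F(\M{X}^t)$. By Assumption~\ref{as:noise}, $\Et\|\M{S}^t\|_{\M{B}}^2=\sum_iB_{ii}\Et\|\M{s}_i^t\|^2$ for every fixed $\M{B}$. Take $\M{B}=\tau(\tau\M{I}+\M{A})^{-1}$ and use $\min\{1,\tau/r\}\le2\tau/(\tau+r)$, with $\tau/0=\infty$. This gives
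\begin{equation}\label{eq:noise}
\sum_{j=1}^n\min\Big\{1,\frac\tau{r_j}\Big\}\Et\|\M{S}^t_{(j)}\|^2\le\frac{2n\sigma^2}{n_\tau}.
\end{equation}
Let $\bar{\M{s}}^t$ and $\bar{\M{g}}^t$ be the averages of the rows of $\M{S}^t$ and $\nabla F(\M{X}^t)$. Since $\M{1}\tr\M{Y}^t=0$ for all $t$,
\begin{equation}\label{eq:average}
\xb^{t+1}=\xb^t-\alpha\bar{\M{g}}^t-\alpha\bar{\M{s}}^t,\qquad \Et\|\bar{\M{s}}^t\|^2\le\sigma^2/n.
\end{equation}
Finally, define the linear map
\[
\cT_\theta(\M{X},\M{Y})=\big((\M{I}-\theta\M{A})(\M{X}-\M{Y}),\ \M{Y}+p\theta\M{A}(\M{X}-\M{Y})\big).
\]
It acts on each mode separately, and \eqref{eq:alg} reads $(\M{X}^{t+1},\M{Y}^{t+1})=\cT_{\theta_t}(\M{X}^t-\alpha\M{G}^t,\M{Y}^t)$. We write $\E_\theta$ for the expectation over one coin.

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:complexity}}
The proof divides the modes at the threshold $r_j=\tau$. Communication damps a mode above the threshold at a rate of order $pr_j\ge\alpha L$, so its noise is charged with weight $\tau/r_j$. The noise in the other modes is charged in full, as in SGD. Those modes then need not reach consensus quickly, which removes the stepsize restriction in the convex case.

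\subsection{Transformation and Some Descent Inequalities}
Identity \eqref{eq:energy} below is the usual ProxSkip energy identity \cite{ProxSkip,RandProx}. The form $\psi_r$ simplifies the modal metric of \cite{Guo}. The idea of modifying the ProxSkip energy to obtain a rate that survives the limit $\alpha,p\to0$ is due to \cite{HuHuang}.

\begin{lem}\label{lem:mode}
Let $0<r\le\frac12$ and $x,y\in\mathbb R^d$. Put $z=x-y$, $x^+=(1-\theta r)z$, and $y^+=y+p\theta rz$. Define
\[
\phi_r(x,y)=\|x\|^2+\frac{\|y\|^2}{p^2r},\qquad \psi_r(x,y)=\phi_r(x,y)+\frac{\langle x,y\rangle}{2p}.
\]
Then $\psi_r\ge\frac45\phi_r$, and
\begin{align}
\E_\theta\,\phi_r(x^+,y^+)&=\phi_r(x,y)-\|y\|^2-pr(1-r)\|z\|^2,\label{eq:energy}\\
\E_\theta\frac{\langle x^+,y^+\rangle}{p^2r}&\le\frac{\langle x,y\rangle}{p^2r}-\frac{3\|y\|^2}{4p^2r}+2\|x\|^2+2\|y\|^2,\label{eq:cross}\\
\E_\theta\,\psi_r(x^+,y^+)&\le\Big(1-\frac{pr}6\Big)\psi_r(x,y).\label{eq:contract}
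\end{align}
\end{lem}
\begin{IEEEproof}
It suffices to treat $d=1$. Expanding the updates gives
\begin{align*}
\E_\theta(x^+)^2&=(1-2pr+pr^2)z^2,\qquad
\E_\theta\frac{(y^+)^2}{p^2r}=\frac{y^2}{p^2r}+2yz+prz^2,\\
\E_\theta\,x^+y^+&=xy-y^2-przy+p^2r(1-r)z^2.
\end{align*}
The first two identities and $z^2+2yz=x^2-y^2$ give \eqref{eq:energy}. For \eqref{eq:cross}, divide the third by $p^2r$ and use $-zy/p\le rz^2+y^2/(4p^2r)$ and $z^2\le2x^2+2y^2$.

Put $\tilde y=y/(p\sqrt r)$. Then $\psi_r=x^2+\tilde y^2+\frac{\sqrt r}2x\tilde y\ge(1-\frac{\sqrt r}4)\phi_r\ge\frac45\phi_r$. The same identities give
\begin{align*}
\psi_r(x,y)-\E_\theta\psi_r(x^+,y^+)
&=y^2+\frac{y^2}{2p}+\frac r2zy+\frac{pr(1-r)}2z^2\\
&\ge pr\Big[\frac{x^2}4+\frac{(1-p)\sqrt r}2x\tilde y+\frac{\tilde y^2}2\Big].
\end{align*}
In the last step we used $1-r\ge\frac12$, substituted $z=x-y$, and dropped $(1-\frac r2+\frac{pr}4)y^2$. Subtracting $\psi_r/6$ from the bracket leaves
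\[
\frac{x^2}{12}+\frac{\tilde y^2}3+\frac{\sqrt r}2\Big(\frac56-p\Big)x\tilde y.
\]
This is nonnegative, because the mixed coefficient has magnitude at most $5/(12\sqrt2)<1/3$.
\end{IEEEproof}

Let $J=\{j:r_j\ge\tau\}$, $\M{P}=\sum_{j\in J}\M{p}_j\M{p}_j\tr$, and $\M{Q}=\M{I}-\M{P}$. The set $J$ may be empty, and it never contains $1$. For $\M{U}=\M{P}\M{U}$ and $\M{V}=\M{P}\M{V}$, define
\[
K=\sum_{j\in J}\psi_{r_j}(\M{U}_{(j)},\M{V}_{(j)}),\qquad
\Psi=\sum_{j\in J}\frac\tau{r_j}\psi_{r_j}(\M{U}_{(j)},\M{V}_{(j)}).
\]
We write $K^t,\Psi^t$ for their values at $(\M{U}^t,\M{V}^t)$. By Lemma~\ref{lem:mode},
\begin{equation}\label{eq:K}
0\le\Psi\le K,\qquad \|\M{U}\|^2\le\tfrac54K.
\end{equation}
For $\M{1}\tr\M{Y}=0$, also define
\[
\mathcal N(\M{Y})=\frac{\|\M{Y}\|_{\M{A}^\dagger}^2}{p^2},\qquad
\mathcal C(\M{X},\M{Y})=\frac{\langle\M{X},\M{A}^\dagger\M{Y}\rangle}{p^2},\qquad
\Phi_\beta(\M{X},\M{Y})=\|\M{X}\|^2+\mathcal N(\M{Y})+\beta\,\mathcal C(\M{X},\M{Y}).
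\]
Since the nonzero eigenvalues of $\M{A}$ are at least $m$,
\begin{equation}\label{eq:C}
\|p^{-2}\M{A}^\dagger\M{Y}\|^2\le\frac{\mathcal N(\M{Y})}{p^2m},\qquad
|\mathcal C(\M{X},\M{Y})|\le\frac{\|\M{X}\|\sqrt{\mathcal N(\M{Y})}}{p\sqrt m}.
\end{equation}
Add $\beta$ times \eqref{eq:cross} to \eqref{eq:energy} and sum over $j\ge2$. The first mode is unchanged by $\cT_\theta$, so for $0\le\beta\le\frac12$,
\begin{equation}\label{eq:Phi}
\E_\theta\Phi_\beta(\cT_\theta(\M{X},\M{Y}))\le\Phi_\beta(\M{X},\M{Y})+2\beta\|\M{X}\|^2-\frac{3\beta}4\mathcal N(\M{Y})-\frac p2\|\M{X}-\M{Y}\|_{\M{A}}^2.
\end{equation}

For convex problems we split the error into two parts, in the manner of perturbed iterate analysis \cite{Mania}. Let $\M{X}^\star=\M{1}(\xs)\tr$, $\M{Y}^\star=-\alpha\nabla F(\M{X}^\star)$, and $\M{\Delta}^t=\nabla F(\M{X}^t)-\nabla F(\M{X}^\star)$. The first part is the linear process
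\begin{equation}\label{eq:UV}
(\M{U}^{t+1},\M{V}^{t+1})=\cT_{\theta_t}(\M{U}^t-\alpha\M{P}\M{S}^t,\M{V}^t),\qquad (\M{U}^0,\M{V}^0)=(0,-\M{P}\M{Y}^\star),
\end{equation}
which stays in the range of $\M{P}$. The second part is $\M{E}^t=\M{X}^t-\M{X}^\star-\M{U}^t$ and $\M{H}^t=\M{Y}^t-\M{Y}^\star-\M{V}^t$. Since $\cT_\theta(\M{X}^\star+\M{Y}^\star,\M{Y}^\star)=(\M{X}^\star,\M{Y}^\star)$, linearity gives
\begin{equation}\label{eq:EH}
(\M{E}^{t+1},\M{H}^{t+1})=\cT_{\theta_t}(\M{E}^t-\alpha\M{\Delta}^t-\alpha\M{Q}\M{S}^t,\M{H}^t).
\end{equation}
The rows of $\M{E}^t$ average to $\xb^t-\xs$, and $\M{1}\tr\M{H}^t=0$. Put $\tilde{\M{Z}}^t=\M{E}^t-\alpha\M{\Delta}^t-\alpha\M{Q}\M{S}^t-\M{H}^t$. With $F(\M{X})=\sum_if_i(\M{x}_i)$, define
\[
D_F(\M{X}',\M{X})=F(\M{X}')-F(\M{X})-\langle\nabla F(\M{X}),\M{X}'-\M{X}\rangle,\qquad
\varphi(\M{E})=D_F(\M{X}^\star+\M{E},\M{X}^\star).
\]

\begin{lem}\label{lem:descent}
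Let Assumptions \ref{as:W}--\ref{as:noise} hold, with $\alpha\le\frac1{2L}$ and $0\le\beta\le\frac14\min\{\alpha\mu,\frac{p^2m}{\alpha L}\}$. Define $\mathcal L^t=\Phi_\beta(\M{E}^t,\M{H}^t)+20\Psi^t$. Then $\frac78\Phi_0\le\Phi_\beta\le\frac98\Phi_0$, $\mathcal L^0\le nB_0$, and
\begin{equation}\label{eq:descent}
\Et\mathcal L^{t+1}\le\mathcal L^t-2\alpha\varphi(\M{E}^t)+2\beta\|\M{E}^t\|^2-\frac\beta2\mathcal N(\M{H}^t)-\frac{5\alpha L}3\Psi^t-\frac p2\Et\|\tilde{\M{Z}}^t\|_{\M{A}}^2+\frac{40n\alpha^2\sigma^2}{n_\tau}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $\beta\le\frac18$. Multiplying the two upper bounds on $\beta$ gives $\beta^2\le p^2m/16$. Hence $|\beta\mathcal C|\le\Phi_0/8$ by \eqref{eq:C}. Next, $\M{E}^0$ has equal rows and $\M{H}^0=-\M{Q}\M{Y}^\star$, so
\[
\mathcal L^0\le nR_0^2+20\sum_{j\ge2}\min\Big\{1,\frac\tau{r_j}\Big\}\frac{\|\M{Y}^\star_{(j)}\|^2}{p^2r_j}\le nB_0.
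\]

We now omit the index $t$. The three-point identity, convexity, and smoothness give
\[
\langle\M{\Delta},\M{E}\rangle=\varphi(\M{E})+D_F(\M{X}^\star,\M{X})-D_F(\M{X}-\M{U},\M{X})
\ge\varphi(\M{E})+\frac{\|\M{\Delta}\|^2}{2L}-\frac L2\|\M{U}\|^2.
\]
Since $\alpha\le1/(2L)$, it follows that
\begin{equation}\label{eq:gradstep}
\|\M{E}-\alpha\M{\Delta}\|^2\le\|\M{E}\|^2-2\alpha\varphi(\M{E})-\frac\alpha{2L}\|\M{\Delta}\|^2+\alpha L\|\M{U}\|^2.
\end{equation}
Apply \eqref{eq:Phi} to \eqref{eq:EH}, and then average over the centered noise:
\begin{align*}
\Et\Phi_\beta(\M{E}^{t+1},\M{H}^{t+1})\le{}&(1+2\beta)\big(\|\M{E}-\alpha\M{\Delta}\|^2+\alpha^2\Et\|\M{Q}\M{S}\|^2\big)+\Big(1-\frac{3\beta}4\Big)\mathcal N(\M{H})\\
&+\beta\,\mathcal C(\M{E},\M{H})-\alpha\beta\,\mathcal C(\M{\Delta},\M{H})-\frac p2\Et\|\tilde{\M{Z}}\|_{\M{A}}^2.
\end{align*}
By \eqref{eq:C} and the bound on $\beta$,
\[
\alpha\beta|\mathcal C(\M{\Delta},\M{H})|\le\frac\beta4\mathcal N(\M{H})+\frac{\beta\alpha^2}{p^2m}\|\M{\Delta}\|^2\le\frac\beta4\mathcal N(\M{H})+\frac\alpha{4L}\|\M{\Delta}\|^2.
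\]
Combining this with \eqref{eq:gradstep}, \eqref{eq:K}, and $1\le1+2\beta\le\frac54$ gives
\begin{align*}
\Et\Phi_\beta(\M{E}^{t+1},\M{H}^{t+1})\le{}&\Phi_\beta(\M{E},\M{H})-2\alpha\varphi(\M{E})+2\beta\|\M{E}\|^2-\frac\beta2\mathcal N(\M{H})-\frac p2\Et\|\tilde{\M{Z}}\|_{\M{A}}^2\\
&+\frac{25}{16}\alpha LK+\frac54\alpha^2\sum_{j\notin J}\Et\|\M{S}_{(j)}\|^2.
\end{align*}
For the linear process, \eqref{eq:contract}, \eqref{eq:UV}, and $p\tau=\alpha L$ give
\[
\Et\Psi^{t+1}\le\Psi-\frac{\alpha L}6K+\alpha^2\sum_{j\in J}\frac\tau{r_j}\Et\|\M{S}_{(j)}\|^2.
\]
Add $20$ times this inequality to the previous one. Since $\frac{20}6-\frac{25}{16}\ge\frac53$ and $K\ge\Psi$, the noise bound \eqref{eq:noise} yields \eqref{eq:descent}.
\end{IEEEproof}

\subsection{Convergence Analysis: Non-convex}
\begin{IEEEproof}
Here $\tau\le m/30$, so $\M{P}=\M{\Pi}$ and $\alpha L\le1/60$. We use the filtered reference point of \cite{Guo}, with a different filter rate:
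\[
\M{a}^0=0,\qquad \M{a}^{t+1}=(1-\alpha L)\M{a}^t+\alpha\bar{\M{s}}^t,\qquad \M{z}^t=\xb^t+\M{a}^t.
\]
By \eqref{eq:average}, $\E\|\M{a}^t\|^2\le\alpha\sigma^2/(Ln)$. Moreover, $\M{z}^{t+1}-\M{z}^t=-\alpha(\bar{\M{g}}^t+L\M{a}^t)$ is $\mathcal F^t$-measurable.

In this subsection only, replace \eqref{eq:UV} by the definitions
\[
\M{\Gamma}^t=\M{\Pi}\nabla F(\M{1}(\M{z}^t)\tr),\qquad \M{U}^t=\M{\Pi}\M{X}^t,\qquad \M{V}^t=\M{Y}^t+\alpha\M{\Gamma}^t.
\]
The matrices $\M{\Sigma}=\M{\Pi}\nabla F(\M{X}^t)-\M{\Gamma}^t$ and $\M{\Sigma}'=\M{\Gamma}^{t+1}-\M{\Gamma}^t$ are $\mathcal F^t$-measurable. Since $\cT_\theta(\M{B},\M{B})=(0,\M{B})$ for every $\M{B}$,
\[
(\M{U}^{t+1},\M{V}^{t+1})=\big[\cT_{\theta_t}(\M{U}^t-\alpha\M{\Sigma},\M{V}^t)+(0,\alpha\M{\Sigma}')\big]-\alpha\cT_{\theta_t}(\M{\Pi}\M{S}^t,0).
\]
Fix $j\ge2$. Write $\psi_j^t=\psi_{r_j}(\M{U}^t_{(j)},\M{V}^t_{(j)})$ and $q=pr_j/12$. The last term above has mean zero given $\mathcal F^t$ and $\theta_t$. By \eqref{eq:contract}, it adds at most $\alpha^2\Et\|\M{S}^t_{(j)}\|^2$ to $\Et\psi_j^{t+1}$. By Minkowski's inequality and \eqref{eq:contract}, the $j$th mode of the bracket has norm $(\E_\theta\psi_{r_j})^{1/2}$ at most
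\[
(1-q)\sqrt{\psi_j^t}+e,\qquad e=\alpha\|\M{\Sigma}_{(j)}\|+\frac{\alpha\|\M{\Sigma}'_{(j)}\|}{p\sqrt{r_j}}.
\]
By convexity, the square of this bound is at most $(1-q)\psi_j^t+e^2/q$. Therefore
\[
\Et\psi_j^{t+1}\le\Big(1-\frac{pr_j}{12}\Big)\psi_j^t+\frac{24\alpha^2}{pr_j}\Big(\|\M{\Sigma}_{(j)}\|^2+\frac{\|\M{\Sigma}'_{(j)}\|^2}{p^2r_j}\Big)+\alpha^2\Et\|\M{S}^t_{(j)}\|^2.
\]
Multiply by $\tau/r_j$ and sum over $j\ge2$. Since $\frac{24\alpha^2\tau}{pm^2}=\frac{24\tau^2}{m^2}\frac\alpha L\le\frac{2\alpha}{75L}$, \eqref{eq:noise} gives
\[
\Et\Psi^{t+1}\le\Psi^t-\frac{\alpha L}{12}K^t+\frac{2\alpha}{75L}\Big(\|\M{\Sigma}\|^2+\frac{\|\M{\Sigma}'\|^2}{p^2m}\Big)+\frac{2n\alpha^2\sigma^2}{n_\tau}.
\]
Smoothness, \eqref{eq:K}, and $2\tau^2/m\le1/900$ imply
\[
\|\M{\Sigma}\|^2\le L^2\Big(\frac54K^t+n\|\M{a}^t\|^2\Big),\qquad
\frac{\|\M{\Sigma}'\|^2}{p^2m}\le\frac n{900}\big(\|\bar{\M{g}}^t\|^2+L^2\|\M{a}^t\|^2\big).
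\]
Consequently,
\begin{equation}\label{eq:nc-Psi}
\Et\Psi^{t+1}\le\Psi^t-\frac{\alpha L}{20}K^t+\frac{n\alpha L}{30}\|\M{a}^t\|^2+\frac{n\alpha}{100L}\|\bar{\M{g}}^t\|^2+\frac{2n\alpha^2\sigma^2}{n_\tau}.
\end{equation}

For the average iterate, smoothness and \eqref{eq:average} give
\begin{align*}
\Et f(\xb^{t+1})&\le f(\xb^t)-\frac\alpha2\|\nabla f(\xb^t)\|^2-\frac{\alpha(1-\alpha L)}2\|\bar{\M{g}}^t\|^2+\frac\alpha2\|\bar{\M{g}}^t-\nabla f(\xb^t)\|^2+\frac{L\alpha^2\sigma^2}{2n}\\
&\le f(\xb^t)-\frac\alpha2\|\nabla f(\xb^t)\|^2-\frac\alpha4\|\bar{\M{g}}^t\|^2+\frac{5\alpha L^2}{8n}K^t+\frac{L\alpha^2\sigma^2}{2n},
\end{align*}
where we used $\|\bar{\M{g}}^t-\nabla f(\xb^t)\|^2\le L^2\|\M{U}^t\|^2/n$. Let $\mathcal V^t=f(\xb^t)-f^\star+\frac{25L}{2n}\Psi^t\ge0$, and add $\frac{25L}{2n}$ times \eqref{eq:nc-Psi}. The terms in $K^t$ cancel, and the coefficient of $\|\bar{\M{g}}^t\|^2$ is $-\alpha/8$. Taking expectations,
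\[
\E\mathcal V^{t+1}\le\E\mathcal V^t-\frac\alpha2\E\|\nabla f(\xb^t)\|^2+L\alpha^2\sigma^2\Big(\frac1{2n}+\frac5{12n}+\frac{25}{n_\tau}\Big).
\]
The last factor is at most $26/n_\tau$. Also $\M{U}^0=0$ and $\|\M{V}^0\|^2=n\alpha^2\varsigma_0^2$, so $\Psi^0\le n\tau\alpha^2\varsigma_0^2/(p^2m^2)$. Summing over $t<T$ and dividing by $\alpha T/2$ proves \eqref{eq:nc}.
\end{IEEEproof}

\subsection{Convergence Analysis: Convex}
\begin{IEEEproof}
Take $\beta=0$ in Lemma~\ref{lem:descent}, and put $\mathcal B=n\alpha T\mathcal E_T$. Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:budget}
2\alpha\sum_{t<T}\E\varphi(\M{E}^t)\le\mathcal B,\qquad
\sum_{t<T}\E\|\M{\Pi}\tilde{\M{Z}}^t\|^2\le\frac{2\mathcal B}{pm},\qquad
\max_{t\le T}\E\mathcal N(\M{H}^t)\le\mathcal B.
\end{equation}
The function $\varphi$ is convex, $L$-smooth, and nonnegative. Hence $\|\nabla\varphi\|^2\le2L\varphi$, and so $\varphi(\M{E}+\M{E}')\le2\varphi(\M{E})+L\|\M{E}'\|^2$. If the rows of $\M{E}$ average to $\M{x}-\xs$, the choice $\M{E}'=-\M{\Pi}\M{E}$ gives
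\begin{equation}\label{eq:gap}
n\big(f(\M{x})-f^\star\big)\le2\varphi(\M{E})+L\|\M{\Pi}\M{E}\|^2.
\end{equation}
We have $\M{\Pi}\M{E}^0=0$ and $\|\M{\Pi}\M{E}^{t+1}\|\le\|\M{\Pi}\tilde{\M{Z}}^t\|$. Applying \eqref{eq:gap} to each $\M{E}^t$ and using \eqref{eq:budget} proves the second bound in \eqref{eq:cvx}.

For the first bound, let $\hat{\M{E}}=\frac1T\sum_{t<T}\M{E}^t$. By \eqref{eq:EH}, $\M{E}^{t+1}=(\M{I}-\theta_t\M{A})\tilde{\M{Z}}^t$ and $\M{H}^{t+1}-\M{H}^t=p\theta_t\M{A}\tilde{\M{Z}}^t$. Hence
\[
T\,\M{\Pi}\hat{\M{E}}=(\M{I}-p\M{A})\,p^{-2}\M{A}^\dagger(\M{H}^{T-1}-\M{H}^0)+\sum_{t=0}^{T-2}\Big(1-\frac{\theta_t}p\Big)\M{\Pi}\tilde{\M{Z}}^t.
\]
The summands are martingale differences, and $\E(1-\theta_t/p)^2\le1/p$. By \eqref{eq:budget}, the sum has second moment at most $2\mathcal B/(p^2m)$. By \eqref{eq:C} and \eqref{eq:budget}, each of the two terms in $\M{H}$ has second moment at most $\mathcal B/(p^2m)$. Minkowski's inequality gives
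\[
\E\|\M{\Pi}\hat{\M{E}}\|^2\le\frac{(2+\sqrt2)^2\mathcal B}{p^2mT^2}\le\frac{12n\alpha\,\mathcal E_T}{p^2mT}.
\]
By Jensen's inequality and \eqref{eq:budget}, $2\E\varphi(\hat{\M{E}})\le n\mathcal E_T$. Applying \eqref{eq:gap} to $\hat{\M{E}}$ completes the proof.
\end{IEEEproof}

\subsection{Convergence Analysis: Strongly Convex}
\begin{IEEEproof}
We have $2\varphi(\M{E}^t)\ge\mu\|\M{E}^t\|^2\ge\mu n\|\xb^t-\xs\|^2$, so \eqref{eq:budget} gives the second bound in \eqref{eq:sc}.

Now take $\beta=3\gamma$ in Lemma~\ref{lem:descent}. Since $\alpha\mu\ge4\beta$ and $\Phi_\beta\le\frac98\Phi_0$,
\[
-2\alpha\varphi(\M{E}^t)+2\beta\|\M{E}^t\|^2-\frac\beta2\mathcal N(\M{H}^t)\le-\frac\beta2\Phi_0(\M{E}^t,\M{H}^t)\le-\gamma\Phi_\beta(\M{E}^t,\M{H}^t).
\]
Also $\frac53\alpha L\ge20\gamma$. Thus $\Et\mathcal L^{t+1}\le(1-\gamma)\mathcal L^t+40n\alpha^2\sigma^2/n_\tau$, and
\begin{equation}\label{eq:sc-L}
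\E\mathcal L^T\le(1-\gamma)^TnB_0+\frac{40n\alpha^2\sigma^2}{\gamma n_\tau}.
\end{equation}
The first bound in \eqref{eq:sc} follows from $n\|\xb^T-\xs\|^2\le\|\M{E}^T\|^2\le\frac87\mathcal L^T$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:complexity}}
For $\delta>0$, let
\[
\bar\alpha(\delta)=\min\Big\{\frac{n\delta}{\sigma^2},\ \frac1\sigma\sqrt{\frac{p\delta}{\nu L}}\Big\},
\]
which is $+\infty$ if $\sigma=0$. By \eqref{eq:ntau-bounds}, $\alpha\le\bar\alpha(\delta)$ implies $\alpha\sigma^2/n_\tau\le2\delta$. Let $c>0$ be a sufficiently small absolute constant.

\noindent\textbf{Non-convex case.} Take $\alpha=\min\{\frac{pm}{30L},\bar\alpha(c\epsilon/L)\}$. The middle term of \eqref{eq:nc} is then at most $\varsigma_0^2/(pT)$. Hence $T\ge(F_0/\alpha+\varsigma_0^2/p)/(c\epsilon)$ suffices.

\noindent\textbf{Convex case.} If $R_0=0$, then $T=1$ suffices. Otherwise take
\[
\alpha=\min\Big\{\frac1{2L},\ \frac{p\sqrt m\,R_0}{\varsigma_\star+\sqrt{L\epsilon}},\ \bar\alpha(c\epsilon)\Big\},\qquad T\ge\frac{R_0^2}{c\alpha\epsilon}.
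\]
Then $B_0\le21R_0^2$ and $\tau/(pmT)\le c$. The first bound in \eqref{eq:cvx} is at most $101c(1+12c)\epsilon\le\epsilon$.

\noindent\textbf{Strongly convex case.} Take $\alpha=\min\{\frac1{2L},p\sqrt{m/(L\mu)},\bar\alpha(c\mu\epsilon)\}$. Then $\gamma=\alpha\mu/12$ and $B_0\le R_0^2+20\varsigma_\star^2/(L\mu)$. The noise term in the first bound of \eqref{eq:sc} is at most $\epsilon/2$, so $T\ge\frac{12}{\alpha\mu}\log(2+3B_0/\epsilon)$ suffices.

Substituting the three stepsizes gives the stated bounds.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:tight}}
We use one observation throughout. For quadratic objectives with additive noise, each update is affine in the state and in $\theta_t$, and $\theta_t$ is independent of the state and of the noise. Averaging the iterates over all coins therefore replaces every $\theta_t$ by $p$.

\subsection{Noise Term}
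A jump in curvature turns fluctuations into bias. This mechanism was used for local SGD in \cite{Woodworth,Glasgow}. Our construction puts the noise in a coordinate of curvature of order $L$ and collects the bias in a coordinate of average curvature of order $\mu$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}(i)]
If $\M{W}$ is transitive, let $\sigma_i=\sigma$ for all $i$. Otherwise let $\sigma_i^2=n\sigma^2$ at one node that attains the first maximum in \eqref{eq:ntau}, and $\sigma_i=0$ elsewhere. Let $\xi_i^t$ be i.i.d.\ standard Gaussian variables. The $j$th mode of $(\sigma_i\xi_i^t)_i$ has variance $\pi_j=\sum_i\sigma_i^2(\M{p}_j)_i^2$. Put $h=L/2$, $a=\alpha h\le\frac14$, and $v=\sqrt{\alpha\sigma^2/n_\tau}$. In both cases,
\begin{equation}\label{eq:modal-sum}
\frac hn\sum_{j=1}^n\frac{\alpha^2\pi_j}{\alpha L+pr_j}=\frac\alpha{2n}\sum_{i=1}^n\sigma_i^2\big[\tau(\tau\M{I}+\M{A})^{-1}\big]_{ii}=\frac{v^2}2.
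\end{equation}
For a random sequence $x^t\in\mathbb R^n$, write $\|x\|_T^2=\frac1{nT}\sum_{t<T}\E\|x^t\|^2$.

\emph{Step 1: a linear reference process.} Let $u_\circ^t\in\mathbb R^n$ be the iterates of \eqref{eq:alg}, started at zero, for the scalar functions $\frac h2u^2$ with gradient noise $\sigma_i\xi_i^t$. Put $q_\circ^t=\sqrt h\,u_\circ^t$.

The dissipation in \eqref{eq:energy} is at least $y^2+\frac{pr}2(x-y)^2\ge\frac25prx^2$. Also,
\[
\Big(1-\frac25pr\Big)(1-a)^2\le1-\frac25(pr+\alpha L).
\]
Let $x_t$ be the $j$th mode of $u_\circ^t$. In one iteration, the expectation of the energy $\phi_{r_j}$ therefore changes by at most $\alpha^2\pi_j-\frac25(pr_j+\alpha L)\E x_t^2$. For $j=1$, the same holds with the energy $x_t^2$. Summing over $t$ and using \eqref{eq:modal-sum} gives
\begin{equation}\label{eq:q-upper}
\|q_\circ\|_T^2\le\tfrac54v^2\qquad\text{for all }T.
\end{equation}

\emph{Step 2: its fluctuations are large.} Let $\tilde u^t$ be the conditional expectation of $u_\circ^t$ given all the $\xi$'s. It is a centered Gaussian vector. Its $j$th mode at time $t+1$ is $(1-pr_j)z_t$, where
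\begin{equation}\label{eq:mean-mode}
z_t+y_t=bz_{t-1}-\alpha s_t,\qquad y_{t+1}=y_t+kz_t,\qquad b=(1-a)(1-pr_j),\quad k=p^2r_j,
\end{equation}
and $s_t$ is white noise of variance $\pi_j$. For $j\ge2$, the characteristic polynomial is
\begin{equation}\label{eq:charpoly}
\mathcal P(\lambda)=\lambda^2-(1+b-k)\lambda+b.
\end{equation}
Its roots lie in the open unit disc, since $0<b<1$ and $0<k<2+2b$. For $j=1$ we have $y_t=0$, and the recursion is again stable. Hence the covariance of $\tilde u^t$ converges.

Let $\zeta$ be the stationary variance of $z_t$, and let $j\ge2$. Stationarity of $\E y_t^2$ gives $\E y_tz_t=-k\zeta/2$, and so $\E y_tz_{t-1}=k\zeta/2$. Multiplying the first equation of \eqref{eq:mean-mode} by $y_t$ gives $\E y_t^2=k(1+b)\zeta/2$. Squaring that equation then gives
\[
\zeta=\frac{\alpha^2\pi_j}{(1-b)(1+b-k/2)}\ge\frac{\alpha^2\pi_j}{2(\alpha L+pr_j)}.
\]
This formula also holds for $j=1$. Define $\delta_i,\delta\ge0$ by $\delta_i^2=\lim_th\,\E(\tilde u_i^t)^2$ and $\delta^2=\frac1n\sum_i\delta_i^2$. Since $(1-pr_j)^2\ge\frac14$, \eqref{eq:modal-sum} gives $\delta\ge v/4$.

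Put $\omega_i=\delta_i/\delta$, so that $\frac1n\sum_i\omega_i^2=1$ and $\omega_i^2\le n$. In the transitive case, $\omega_i=1$ by symmetry. Write $(x)_+=\max\{x,0\}$. By conditional Jensen, $\E(q_{\circ,i}^t)_+\ge\E(\sqrt h\,\tilde u_i^t)_+$, and the right side tends to $\delta_i/\sqrt{2\pi}$. Therefore
\begin{equation}\label{eq:q-lower}
\liminf_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_i\omega_i\,\E(q_{\circ,i}^t)_+\ge\frac\delta{\sqrt{2\pi}}\ge\frac v{4\sqrt{2\pi}}.
\end{equation}

\emph{Step 3: the problem.} Let $c=1/50$ and $\mu_i=\mu(1+\omega_i^2)$. The hypothesis on $\kappa$ gives $\mu_i\le L/2$. For $\M{x}=(u,w)\in\mathbb R^2$, define
\[
f_i(u,w)=\frac h2u^2+\frac{\mu_i}2w^2+\frac c2\big(\sqrt h\,u+\sqrt\mu\,\omega_iw\big)_+^2,\qquad F_i(\M{x},\xi)=f_i(\M{x})+\sigma_i\xi u.
\]
Each $f_i$ is $\mu$-strongly convex and is minimized at $0$. Its gradient is Lipschitz with constant at most $L/2+c(h+\mu\omega_i^2)\le L$. Run \eqref{eq:alg} from $\M{x}^0=0$ with the coins and noise of Step 1. Let $u^t,w^t\in\mathbb R^n$ be the two columns of $\M{X}^t$, and put $q_i^t=\sqrt h\,u_i^t+\sqrt\mu\,\omega_iw_i^t$.

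\emph{Step 4: comparison with the reference process.} Let $\M{D}$ be diagonal with $0\prec\alpha\M{D}\preceq\M{I}$. Suppose that $(x^0,y^0)=0$ and
\[
(x^{t+1},y^{t+1})=\cT_{\theta_t}\big(x^t-\alpha\M{D}^{1/2}(\M{D}^{1/2}x^t+e^t),\ y^t\big),
\]
where $e^t$ is $\mathcal F^t$-measurable. With $x'=\M{D}^{1/2}x$,
\[
\|x-\alpha\M{D}^{1/2}(x'+e)\|^2\le\|x\|^2-2\alpha\langle x',x'+e\rangle+\alpha\|x'+e\|^2=\|x\|^2-\alpha\|x'\|^2+\alpha\|e\|^2.
\]
Summing \eqref{eq:Phi} with $\beta=0$ therefore gives $\|\M{D}^{1/2}x\|_T\le\|e\|_T$.

We apply this twice. For $x=u-u_\circ$, take $\M{D}=h\M{I}$ and $e_i=c(q_i)_+$. For $x=w$, take $\M{D}=\mathrm{diag}(\mu_i)$ and $e_i=c\sqrt{\mu/\mu_i}\,\omega_i(q_i)_+$. Since $\mu\omega_i^2\le\mu_i$, the two estimates give
\[
\|q-q_\circ\|_T\le2c\|q\|_T\le2c\|q_\circ\|_T+2c\|q-q_\circ\|_T.
\]
Thus $\|q-q_\circ\|_T\le\|q_\circ\|_T/24$. Let $M_T=\frac1{nT}\sum_{t<T}\sum_i\omega_i\E(q_i^t)_+$. By Cauchy--Schwarz, \eqref{eq:q-upper}, and \eqref{eq:q-lower},
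\begin{equation}\label{eq:MT}
\liminf_{T\to\infty}M_T\ge\Big(\frac1{4\sqrt{2\pi}}-\frac{\sqrt5}{48}\Big)v\ge\frac v{20}.
\end{equation}

\emph{Step 5: the bias.} By \eqref{eq:sc-L}, the second moments of $\M{X}^t$ and $\M{Y}^t$ are bounded in $t$. From \eqref{eq:alg},
\[
p^2\M{A}\sum_{t<T}\E\M{Z}^t=\E\M{Y}^T,\qquad \E\M{X}^{t+1}=(\M{I}-p\M{A})\E\M{Z}^t.
\]
Hence $\frac1T\sum_{t<T}\M{\Pi}\,\E\M{X}^t\to0$. If $\hat w^T$ is the second coordinate of $\hat{\M{x}}^T$, this means that $\frac1T\sum_{t<T}\E w_i^t=\E\hat w^T+o(1)$ for every $i$. Averaging the second coordinate of \eqref{eq:average} over $t<T$ gives
\[
\frac1{nT}\sum_{t<T}\sum_i\mu_i\E w_i^t+c\sqrt\mu\,M_T\to0.
\]
Since $\frac1n\sum_i\mu_i=2\mu$, we obtain $2\mu\,\E\hat w^T=-c\sqrt\mu\,M_T+o(1)$. By \eqref{eq:MT}, $\liminf_T|\E\hat w^T|\ge v/(2000\sqrt\mu)$, which proves \eqref{eq:lower-noise}.
\end{IEEEproof}

\subsection{Linear Rate}
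\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}(ii)]
If $\alpha\mu\le4p^2m/(\alpha L)$, then $\alpha\mu\le48\gamma$. It suffices to take $f_i(x)=\frac\mu2x^2$ and $x^0=1$.

Otherwise put $a=\alpha L/2$, $k=p^2m$, $b=(1-a)(1-pm)$, and $\delta=2k/a=48\gamma$. Then $a^2\ge\alpha^2L\mu>4k$, so $\delta<1$. The polynomial \eqref{eq:charpoly} satisfies
\[
\mathcal P(1-\delta)=\delta^2-\delta(1-b+k)+k\le4k^2/a^2-k<0.
\]
It therefore has real roots $0<\lambda_-<1-\delta<\lambda_+$.

For $0\le\eta\le L/4$, consider
\[
f_i(x)=\tfrac12\big(\tfrac L2+\eta(\M{p}_2)_i\big)x^2+(\M{p}_2)_i\,x,\qquad x^0=0.
\]
The curvatures lie in $[\mu,L]$, and $x^\star=0$. Let $g_t(\eta)=\M{p}_2\tr\E\M{X}^t$, which is continuous in $\eta$. The sequence $g_t(0)$ obeys the linear recurrence with polynomial $\mathcal P$, with $g_0(0)=0$ and $g_1(0)=-\alpha(1-pm)$. It is thus a nonzero multiple of $\lambda_+^t-\lambda_-^t$.

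Suppose that $\limsup_t|g_t(\eta)|^{1/t}\le1-\delta$ for every $\eta\in(0,L/4]$. The pair $(\E\M{X}^t,\E\M{Y}^t-\M{Y}^\star)$ follows a linear system of dimension $2n$. Hence each sequence $g_t(\eta)$ obeys a recurrence whose monic polynomial has degree $2n$ and all its roots in $\{|\lambda|\le1-\delta\}$: take its minimal polynomial times a power of $\lambda$. These polynomials form a compact set. Letting $\eta\to0$ along a subsequence, we obtain such a recurrence for $g_t(0)$. This contradicts $\lambda_+>1-\delta$.

So $\limsup_t|g_t(\eta)|^{1/t}>1-\delta$ for some $\eta>0$. By \eqref{eq:average}, $\frac{\alpha\eta}ng_t(\eta)=(1-a)\E\bar x^t-\E\bar x^{t+1}$. Therefore $\limsup_t|\E\bar x^t|^{1/t}>1-\delta$.
\end{IEEEproof}

\subsection{Non-convex Stepsize}
\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}(iii)]
Put $a=pm$. If $a>1/12$, then $\alpha L>2$, and it suffices to take $f_i(x)=\frac L2x^2$ and $x^0=1$. Assume now that $a\le1/12$, and let $\eta=a/\alpha\le L/24$.

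Let $\ell\ge2$ be the multiplicity of $\lambda_2$. Let $\M{e}_i\in\mathbb R^\ell$ be the $i$th row of $\sqrt{n/\ell}\,[\M{p}_2,\dots,\M{p}_{\ell+1}]$. By transitivity, the projector onto this eigenspace has constant diagonal. Thus
\[
\|\M{e}_i\|=1,\qquad \sum_i\M{e}_i=0,\qquad \frac1n\sum_i\M{e}_i\M{e}_i\tr=\frac1\ell\M{I}.
\]
For $(\M{u},w)\in\mathbb R^\ell\times\mathbb R$, define
\[
f_i(\M{u},w)=\frac\eta2\Big[6\|\M{u}\|^2-10\langle\M{e}_i,\M{u}\rangle^2+2w\langle\M{e}_i,\M{u}\rangle+w^2\Big].
\]
Each $f_i$ is $6\eta$-smooth. The average $f=\frac\eta2[(6-10/\ell)\|\M{u}\|^2+w^2]$ is strongly convex, so Assumption~\ref{as:smooth} holds.

Start from $\M{x}^0=(0,1)$. By induction, node $i$ has iterate $(x\M{e}_i,w)$ and control variate $(y\M{e}_i,0)$, with scalars $x,y,w$ common to all nodes. Their expectations evolve by the linear map $\M{M}$ given by
\[
z=(1+4a)x-y-aw,\qquad x^+=(1-a)z,\qquad y^+=y+paz,\qquad w^+=(1-a)w-ax.
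\]
Its determinant is
\[
(1-a)\big[(1+4a)(1-a)-a^2\big]=1+2a-8a^2+5a^3>1,
\]
so its spectral radius exceeds $1$.

It remains to show that this growth is visible in $\E w^t=\M{e}\tr\M{M}^t\M{e}$, where $\M{e}=(0,0,1)\tr$. We use the Popov--Belevitch--Hautus test \cite{Kailath}: if no right or left eigenvector of $\M{M}$ has zero third coordinate, then every eigenvalue of $\M{M}$ is a pole of $\M{e}\tr(\lambda\M{I}-\M{M})^{-1}\M{e}$.

A right eigenvector with $w=0$ has $x=0$ by the equation for $w^+$. It then has $y=0$ by the equation for $x^+$, which is impossible. For a left eigenvector $(c_1,c_2,0)$, the coefficient of $w$ gives $(1-a)c_1+pac_2=0$. The coefficient of $x$ then gives $c_1=0$, since $\M{M}$ is invertible. Hence $c_2=0$, which is again impossible.

Thus $\limsup_t|\E w^t|^{1/t}>1$. The claim follows from $\|\nabla f(\xb^t)\|=\eta|w^t|$ and Jensen's inequality.
\end{IEEEproof}

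\subsection{Proof of Corollary \ref{cor:tight}}
\noindent\textbf{Non-convex case.} The upper bound is \eqref{eq:nc-T}. Its stepsize is the same for the whole class, and the right side of \eqref{eq:nc} is nonincreasing in $T$.

For the lower bound, let $(\alpha,p,T)$ be $\epsilon$-accurate. The problem of Theorem~\ref{thm:lower}(iii) belongs to the class once its starting point is scaled down. Hence $\tau<24m$. Then $\frac\tau{\tau+r_j}\ge\frac\tau{25r_j}$ for $j\ge2$, and so $\frac1{n_\tau}\ge\frac1n+\frac{\tau\nu}{25}$. Theorem~\ref{thm:lower}(i) with $\mu=L/4$, together with $\|\nabla f(\M{x})\|\ge\mu\|\M{x}-\xs\|$ and Jensen's inequality, gives $\epsilon\ge c_0\alpha L\sigma^2/(4n_\tau)$. These facts imply
\[
\frac1\alpha=\Omega\Big(\frac{L\sigma^2}{n\epsilon}+L\sigma\sqrt{\frac\nu{p\epsilon}}+\frac L{pm}\Big).
\]
Finally, take $f_i(x)=\frac\eta2x^2$ without noise, with $\eta=2\epsilon/\bar F\le L$ and $f(x^0)=\bar F$. Then $|f'(\bar x^t)|^2=4\epsilon(1-\alpha\eta)^{2t}\ge2\epsilon$ for $t\le1/(4\alpha\eta)$. Hence $T\ge\bar F/(8\alpha\epsilon)$, which proves the lower bound.

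\noindent\textbf{Strongly convex case.} For the upper bound, take
\[
\alpha=\min\Big\{\frac1{2L},\ \frac\tau L,\ \frac{\mu n_\tau\epsilon}{1104\,\sigma^2}\Big\},\qquad p=\frac{\alpha L}\tau\le1,\qquad T=\Big\lceil\frac{12}{\alpha\mu}\log\frac{48R^2}\epsilon\Big\rceil.
\]
Since $\tau\le\sqrt{\kappa m}$, we have $\gamma=\alpha\mu/12$ and $B_0\le21R^2$. Each term of the first bound in \eqref{eq:sc} is then at most $\epsilon/2$ at every horizon $T'\ge T$. The identity $p/(\alpha\mu)=\kappa/\tau$ gives both upper bounds in \eqref{eq:tradeoff}.

Conversely, consider any $\epsilon$-accurate triple, with any $\tau>0$. The noiseless problem $f_i(x)=\frac\mu2x^2$ with $x^0=R$ forces $(1-\alpha\mu)^{2T}R^2\le\epsilon$. Hence $T\ge\frac1{4\alpha\mu}\log(R^2/\epsilon)$, which is the lower bound on $pT$. We also have $\alpha\le1/(2L)$ and $\alpha\le\tau/L$. Theorem~\ref{thm:lower}(i) and Jensen's inequality give $c_0\alpha\sigma^2\le\mu n_\tau\epsilon$. Substituting these three bounds on $\alpha$ gives the lower bound on $T$.\hfill$\blacksquare$

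\end{document}
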